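# A Quasi-Polynomial Algorithm for Finding Optimal Gain-Ratio Grouping Tests with a Fixed Number of Classes, and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ training examples in $q$ classes and an attribute with finitely many values, we seek the grouping of the values into outcomes that maximizes Quinlan's gain-ratio. The number of outcomes is unrestricted. For two classes we prove that a binary test is always optimal, and that sorting finds it. For each fixed $q\ge3$ we give an exact algorithm that uses $\exp\big(O((\log m)^{q/2}(\log\log m)^q)\big)$ operations on real numbers. The exponent $q/2$ is best possible under the Exponential Time Hypothesis, even for computing the optimum to within $m^{-2}$. We also prove that when the optimum is positive, every optimal test has $O((\log m)^{(q-1)/2})$ outcomes. For $q\ge3$ this exponent is best possible unconditionally.

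## Motivation

Almuallim, Akiba and Kaneda (1996) showed how to maximize the gain-ratio over the cuts of an attribute's hierarchy, where each outcome is a single category. They proposed studying tests in which several values share an outcome, and asked about measures other than the gain-ratio. The C4.5 package forms such groups by greedy merging (Quinlan 1993), with no guarantee of optimality. Two difficulties stand in the way of an exact method:

- The number of outcomes is part of the optimization. The gain-ratio was designed to discourage tests with many outcomes (Quinlan 1986), but its definition sets no limit on them.
- Arbitrary groups are not nested, so the pruning technique that handles cuts does not apply.

Earlier theory mostly concerns impurity measures with a prescribed number of outcomes. For two classes, the best binary test is found by sorting (Breiman et al. 1984). With more classes, optimal groups obey a nearest-neighbor rule (Chou 1991), but the resulting search is exponential in the number of outcomes. Minimizing entropy impurity is hard to approximate when the numbers of classes and groups are unbounded (Cicalese & Laber 2018). The information bottleneck, which allows randomized tests, is NP-hard (Bruno & Vaccaro 2026). For gain-ratio grouping with three classes, we know of neither a subexponential exact algorithm nor a hardness result.

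This paper determines the complexity for every fixed number $q$ of classes, assuming the Exponential Time Hypothesis (ETH) for the lower bound.

- With two classes, no multiple-split test scores higher than the best binary grouping (Theorem 1).
- With $q\ge3$ classes and a positive optimum, optimal tests have $(\log m)^{(q-1)/2+o(1)}$ outcomes in the worst case (Theorems 2 and 4).
- With $q\ge3$ classes, time $\exp((\log m)^{q/2+o(1)})$ suffices, and under ETH the exponent $q/2$ cannot be lowered (Theorems 3 and 4).

Under ETH, then, the three-class problem is neither polynomial nor NP-hard. This depends on the exact form of Quinlan's denominator. For the closely related measure of López de Mántaras (1991), we show that three classes already give an NP-hard problem.

After defining the problem, we introduce a linearized score and settle the two-class case. We then present the algorithm, its time complexity, and the lower bounds.

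## Problem Definition

Let the training set contain $m$ examples from $q$ classes, all of which occur. Let the attribute take $n\ge2$ distinct values in it. We identify each value with its vector of class counts. For a nonzero vector $v\ge0$, write $|v|=\sum_yv_y$ and $\bar v=v/|v|$. Let $\pi$ be the overall class distribution, and let $KL(P\|Q)=\sum_yP_y\ln(P_y/Q_y)$.

For a partition $C$ of the values whose blocks have total vectors $v_1,\dots,v_k$, put
$$I(C)=\sum_i|v_i|\,KL(\bar v_i\|\pi),\qquad J(C)=\sum_i|v_i|\ln\frac m{|v_i|}.$$
These are $m$ times the information gain and $m$ times the split information. A *test* is a partition with $k\ge2$. Its blocks are its *outcomes*, and its gain-ratio is $GR(C)=I(C)/J(C)\in[0,1]$. Our problem is the following:

> Find a test whose gain-ratio equals the maximum $GR^*$ over all tests.

This covers grouping on a hierarchical attribute whose examples carry leaf values. Any grouping of the categories of a cut partitions the leaves, and every partition of the leaves arises in this way.

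Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $q$, and $\|\cdot\|$ is the Euclidean norm. For exact algorithms we charge unit cost for arithmetic, comparisons and logarithms. Our lower bounds are for Turing machines, and we give the main upper bound in that model too.

## A Linearized Score

Like Almuallim et al., we replace the ratio by a difference, a device that goes back at least to Dinkelbach (1967). For $0<\alpha\le1$, define
$$\Phi(v)=\sum_yv_y\ln\frac{v_y}{|v|}+\alpha|v|\ln|v|,$$
$$F_\alpha(C)=I(C)-\alpha J(C)=\sum_i\Phi(v_i)-\Phi\Big(\sum_iv_i\Big).$$
If $\alpha=GR^*$, then $F_\alpha\le0$ for every partition, with equality for optimal tests. Up to scaling, $F_\alpha$ is the objective of the deterministic information bottleneck (Strouse & Schwab 2017).

The function $\Phi$ is convex, and $\nabla\Phi(v)_y=\ln\bar v_y+\alpha\ln|v|+\alpha$. We use the conventions $\ln0=-\infty$ and $0\ln0=0$. The Hessian of $\Phi$ at $v$, applied to two distributions, is
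$$H_v(P,P')=\frac1{|v|}\Big(\alpha-1+\sum_y\frac{P_yP'_y}{\bar v_y}\Big)=\frac1{|v|}\Big(\alpha+\sum_y\frac{(P_y-\bar v_y)(P'_y-\bar v_y)}{\bar v_y}\Big).\tag{1}$$
Merging blocks $u$ and $v$ lowers $F_\alpha$ by
$$\Delta(u,v)=\Phi(u)+\Phi(v)-\Phi(u+v)=-\int_0^{|u|}\!\!\int_0^{|v|}H_{s\bar u+t\bar v}(\bar u,\bar v)\,dt\,ds,\tag{2}$$
where classes absent from both blocks are omitted.

The *hull* of a block is the convex hull of the class distributions of its values. The first lemma is the nearest-neighbor rule of entropy-constrained quantization (Chou, Lookabaugh & Gray 1989). It also holds for non-integer count vectors.

**Lemma 1:** *Let $C$ maximize $F_\alpha$ over all partitions. If $P$ lies in the hull of block $i$ and $j\ne i$, then $P\cdot\nabla\Phi(v_i)>P\cdot\nabla\Phi(v_j)$. In particular, the hulls are disjoint.*

**Proof:** Moving a value $u$ from block $i$ to block $j$ changes $F_\alpha$ by more than $u\cdot\nabla\Phi(v_j)-u\cdot\nabla\Phi(v_i)$. This follows from the convexity of the first term of $\Phi$ and the strict convexity of $t\ln t$. The change is at most zero, which proves the claim for $P=\bar u$. Now take convex combinations. □

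The next lemma shows that $GR^*$ controls both how close and how far apart two outcomes can be. Its lower bound is a form of the Hellinger bound on information contraction (Polyanskiy & Wu 2017). Square roots of vectors are taken coordinatewise.

**Lemma 2:** *Let $\alpha=GR^*>0$ and $\rho=2\sqrt{\ln(em)}$. In an optimal test, the pairwise distances of the points $\sqrt{\bar v_i/\alpha}$ lie between $1$ and $\rho$.*

**Proof:** Let $u,v$ be two outcomes and let $B=\sum_y\sqrt{\bar u_y\bar v_y}$. By Cauchy–Schwarz, $\sum_y\bar u_y\bar v_y/\nu_y\ge B^2$ for every distribution $\nu$. Optimality gives $\Delta(u,v)\ge0$, so (1) and (2) imply
$$\alpha\le1-B^2\le2(1-B)=\|\sqrt{\bar u}-\sqrt{\bar v}\|^2.$$

Next consider the binary test that separates $v$ from everything else. It has $I\ge|v|KL(\bar v\|\pi)$ and $J\le|v|\ln(em)$, and its gain-ratio is at most $\alpha$. Hence
$$\|\sqrt{\bar v}-\sqrt\pi\|^2\le KL(\bar v\|\pi)\le\alpha\ln(em).$$
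The triangle inequality completes the proof. □

## Two Classes

Call $\bar v_1$ the *fraction* of the vector $v$.

**Lemma 3:** *Let $q=2$, and let $u,v,w$ have fractions $a<b<c$. If $\Delta(u,v)\ge0$ and $\Delta(v,w)\ge0$, then $\Delta(u,v+w)\ge\Delta(u,v)$.*

**Proof:** Write points of the positive quadrant as $M(\nu,1-\nu)$, and put
$$K_{ab}(\nu)=\frac{(\nu-a)(b-\nu)}{\nu(1-\nu)}=1-\frac{ab}\nu-\frac{(1-a)(1-b)}{1-\nu}.$$
This function is concave, as are $K_{bc}$ and $K_{ac}$, defined in the same way.

Measure lengths along the ray of fraction $\nu$ by $M$. Let $r(\nu)$ be the length of this ray inside the parallelogram $[0,u]+[0,v]$ when $a<\nu<b$, and inside $[0,v]+[0,w]$ when $b<\nu<c$. Let $\ell(\nu)$ be its length inside $v+[0,u]+[0,w]$.

In (2), the integrand is $(\alpha-K_{ab}(\nu))/M$, and $ds\,dt=M\,dM\,d\nu/(b-a)$. Integrating the Hessian in this way over each of the three parallelograms gives
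$$(b-a)\Delta(u,v)=\int_a^b(K_{ab}-\alpha)\,r\,d\nu,\qquad(c-b)\Delta(v,w)=\int_b^c(K_{bc}-\alpha)\,r\,d\nu,\tag{3}$$
$$(c-a)\big(\Delta(u,v+w)-\Delta(u,v)\big)=\int_a^c(K_{ac}-\alpha)\,\ell\,d\nu.\tag{4}$$
We show that the part of (4) over $(b,c)$ is nonnegative. The part over $(a,b)$ is symmetric.

On $(a,b)$ we have $(\nu-a)/\nu\le(b-a)/b$ and $(b-\nu)/(1-\nu)\le(b-a)/(1-b)$. The first integral in (3) is nonnegative, so $\alpha\le(b-a)^2/(b(1-b))$. Likewise $\alpha\le(c-b)^2/(b(1-b))$. The geometric mean of these two bounds is $K_{ac}(b)$. By concavity there is therefore a $\nu_0\in[b,c]$ such that $K_{ac}-\alpha$ is nonnegative on $(b,\nu_0)$ and nonpositive on $(\nu_0,c)$.

A ray with $\nu>b$ that meets the third parallelogram enters it through the side from $v$ to $v+w$, at $M=r(\nu)=|v|(c-b)/(c-\nu)$. It leaves at $M=\min\{A/(c-\nu),\,B/(\nu-a)\}$, for positive constants $A$ and $B$. Beyond the fraction of $v+w$ we have $\ell=0$. Thus $\ell/r$ is bounded and nonincreasing on $(b,c)$.

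Choose $\lambda\ge0$ with $\ell\ge\lambda r$ on $(b,\nu_0)$ and $\ell\le\lambda r$ on $(\nu_0,c)$. Since $K_{ac}\ge K_{bc}$ on $(b,c)$,
$$\int_b^c(K_{ac}-\alpha)\,\ell\,d\nu\ \ge\ \lambda\int_b^c(K_{ac}-\alpha)\,r\,d\nu\ \ge\ \lambda(c-b)\Delta(v,w)\ \ge\ 0.\qquad\square$$

**Theorem 1:** *For two classes, sort the values by their fractions. Some test that separates an initial segment from the remaining values has maximum gain-ratio among all tests. It can be found in $O(m+n\log n)$ operations.*

**Proof:** If $GR^*=0$, every test is optimal. Otherwise let $\alpha=GR^*$, and take an optimal test with the fewest outcomes. Suppose it has $k\ge3$ of them. Their fractions are distinct by Lemma 2, so we may number them in increasing order. Minimality gives $\Delta(v_i,v_{i+1})>0$ for every $i<k$.

Downward induction using Lemma 3 now gives $\Delta(v_i,v_{i+1}+\dots+v_k)>0$ for every $i<k$. These quantities sum to $F_\alpha=0$, a contradiction. Thus $k=2$.

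By Lemma 1 the two hulls are disjoint intervals, so one scan of the sorted values finds an optimal test. □

## Finding a Grouping Test with Optimal Gain-Ratio

From now on $q\ge3$ and $d=q-1$. The algorithm starts as in the two-class case.

**Step I:** Compute the count vectors, and sort the values by their fraction of class 1.

An outcome is *open* at position $j$ if it contains one of the first $j$ values and also a later one. Its hull then meets the hyperplane $P_1=t$, where $t$ is the fraction of value $j$. Part (b) of the next theorem therefore bounds the number of open outcomes.

**Theorem 2:** *Fix $q\ge3$ and suppose $GR^*>0$. In every optimal test:*

*(a) there are $O((\log m)^{(q-1)/2})$ outcomes;*

*(b) for every $t$, only $O((\log m)^{(q-2)/2}(\log\log m)^q)$ hulls meet the hyperplane $P_1=t$.*

**Proof:** Let $\alpha=GR^*$ and $\mu_i=\bar v_i$. It suffices to count the outcomes with a given most frequent class $y_0$. Below, $y$ ranges over the other $d$ classes. Let $s_i=(\sqrt{\mu_{iy}/\alpha})_y\in\mathbb R^d$.

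Since $\mu_{iy_0}=1-\sum_y\mu_{iy}\ge1/q$, Cauchy–Schwarz shows that the omitted coordinates of two such points differ by at most $\sqrt q\,\|s_i-s_j\|$. Lemma 2 gives
$$(1+q)^{-1/2}\le\|s_i-s_j\|\le\rho\qquad(i\ne j).$$
Comparing volumes shows that there are $O(\rho^d)$ points. This proves (a).

For (b), first set aside the outcomes with some $s_{iy}<1$. They lie in $d$ slabs of unit width, so they number $O(\rho^{d-1})$. Among the others, each coordinate $\mu_{iy}$ varies by a factor of at most $(1+\rho)^2$. They therefore fall into $O((\log\rho)^d)$ families, each specified by bounds $b_y\le\mu_{iy}<2b_y$. Fix one family.

Introduce two systems of coordinates,
$$\eta(P)_y=\frac{P_y}{\sqrt{\alpha b_y}},\qquad\xi(P)_y=\sqrt{\frac{b_y}\alpha}\,\ln\frac{P_y}{P_{y_0}},$$
and write $\eta_i=\eta(\mu_i)$ and $\xi_i=\xi(\mu_i)$. The Jacobian of $\xi$ with respect to $\eta$ is
$$\mathrm{diag}(b_y/P_y)+\sqrt b\,\sqrt b^{\,\top}/P_{y_0}.$$
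On the convex region where $b_y\le P_y<2b_y$ and $P_{y_0}\ge1/q$, this matrix is symmetric with eigenvalues in $[\frac12,1+q]$. Hence
$$\tfrac12\|\eta_i-\eta_j\|\le\|\xi_i-\xi_j\|\le(1+q)\|\eta_i-\eta_j\|.$$
Also $\|\eta_i-\eta_j\|=\Theta(\|s_i-s_j\|)$. In both systems the family thus has separation $\Omega(1)$ and diameter $O(\rho)$.

Suppose the hull of outcome $i$ contains a point $P$ with $P_1=t$, and let $j$ be another member of the family. Apply Lemma 1 to $P$ and to $\mu_j$, and add the two inequalities. The coordinates of $P-\mu_j$ sum to zero, so the terms involving $|v_i|$ and $|v_j|$ cancel. What remains is $(\eta(P)-\eta_j)\cdot(\xi_i-\xi_j)\ge0$. Therefore
$$(\eta(P)-\eta_i)\cdot(\xi_j-\xi_i)\le(\eta_j-\eta_i)\cdot(\xi_j-\xi_i)\le2\|\xi_j-\xi_i\|^2.$$
This says that $\xi_i+\frac14(\eta(P)-\eta_i)$ is at least as close to $\xi_i$ as to $\xi_j$. So this point lies in the Euclidean Voronoi cell of $\xi_i$ within the family.

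Let $\Pi$ be the hyperplane $P_1=t$ in the $\eta$ coordinates. If $\eta_i$ is at distance at least $r\ge1$ from $\Pi$, the cell contains a segment of length $r/4$ starting at $\xi_i$. It also contains a ball of radius $\Omega(1)$ about $\xi_i$. Being convex, it has volume $\Omega(r)$ within distance $r$ of $\xi_i$. Voronoi cells have disjoint interiors, so any ball of radius $r$ contains only $O(r^{d-1})$ such points $\eta_i$.

For $1\le r\le\rho$, the points whose distance from $\Pi$ lies in $[r,2r)$ are covered by $O((\rho/r)^{d-1})$ balls of radius $r$. They contribute $O(\rho^{d-1})$ outcomes. The same bound holds for distances above $\rho$, by taking $r=\rho$, and for distances below $1$, by separation. Summing over the $O(\log\rho)$ dyadic ranges and over all families gives $O(\rho^{d-1}(\log\rho)^{d+1})$. □

Let $W\ge1$ be an integer upper bound supplied by Theorem 2(b).

**Step II:** Build a layered graph with layers $0,\dots,n$. A node is a multiset of at most $W$ count vectors, representing the partial totals of the open outcomes. An arc from layer $j-1$ to layer $j$ adds value $j$ to an open outcome or starts a new outcome with it. The arc then either leaves that outcome open or closes it. Closing an outcome that contains all $m$ examples is forbidden.

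**Step III:** If an arc closes an outcome with vector $v$, give it profit $|v|KL(\bar v\|\pi)$ and cost $|v|\ln(m/|v|)$. Give all other arcs zero profit and cost.

Each path between the empty multisets in layers $0$ and $n$ describes a test $C$. Its profit is $I(C)$ and its cost is $J(C)>0$. Conversely, every test that never has more than $W$ open outcomes is described by a path. By Theorem 2 these include an optimal test. (If $GR^*=0$, any path will do.)

**Step IV:** Find a path with the largest ratio of profit to cost, and return its test.

## Time Complexity Analysis

Each layer has at most $(m+1)^{qW}$ nodes, and each node has at most $2(W+1)$ outgoing arcs. A maximum-ratio path in an acyclic graph with positive path costs can be found with polynomially many operations in the size of the graph (Megiddo 1979). Every test has $J\ge1$, so rounding the arc weights to $b+O(\log m)$ bits changes each ratio by less than $2^{-b-1}$. This proves the following.

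**Theorem 3:** *For fixed $q\ge3$, an optimal test can be found with*
$$\exp\big(O((\log m)^{q/2}(\log\log m)^q)\big)$$
*operations. A Turing machine finds a test within $2^{-b}$ of optimal in this time multiplied by a polynomial in $b$.*

## Lower Bounds

ETH states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{cN})$. By sparsification (Impagliazzo, Paturi & Zane 2001), it excludes time $2^{o(s)}$ for formulas with $s$ variables and clauses in total. By the usual copying of variables, we may assume that each variable occurs at most three times and each clause has at most three literals.

We reduce satisfiability to a flow problem, the flow problem to maximizing $F_\alpha$, and that to maximizing the gain-ratio. The use of a grid with large alphabets follows Marx and Sidiropoulos (2014). Related lower bounds for Euclidean clustering are due to Mahajan, Nimbhorkar and Varadarajan (2012) and to Cohen-Addad et al. (2018).

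### Flows with lists

Inside the unit cube of $\mathbb R^d$, draw a polygonal tree with $2d+1$ leaves and branch points of degree three. One leaf, the *free end*, is interior. The others are the centers of the facets, which the tree reaches along the axes. Use angles of $120^\circ$ at branch points, and cut corners until every bend is obtuse. Repeat the drawing periodically, and subdivide all segments into short edges. The resulting graph has three properties:

1. No two vertices of degree three are adjacent.
2. Edges with a common vertex meet at an angle greater than $90^\circ$.
3. The closed ball having an edge as diameter contains no other vertex.

The last property follows from obtuseness for segments that touch, and from the fineness of the subdivision for those that do not. By periodicity, properties 2 and 3 hold with fixed positive margins.

Let $\Gamma_R$ be the part of this graph in the cubes centered at the points of $\{1,\dots,R\}^d$, where $R\ge2$. A *flow instance* orients its edges and gives each edge $e$ a list $L_e\subseteq\{0,\dots,U\}$, where $U\ge2$. It is *feasible* if one can choose $f_e\in L_e$ so that the net inflow $\mathrm{div}_zf$ is zero at every vertex $z$ of degree at least two. An instance with an empty list is rejected at once, so we assume the lists are nonempty.

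**Lemma 4:** *If $R^q\ge s$, satisfiability reduces in time $2^{O(R^2)}$ to a flow instance on $\Gamma_R$ with $U=2^{O(R^2)}$. If $R=s$, it reduces in polynomial time to one with $U=O(1)$.*

**Proof:** Place at most $R$ variables and clauses at each grid point. Each occurrence of a variable requests a grid path to its clause. By König's edge-coloring theorem, the requests split into $3R$ partial permutations of the grid.

A partial permutation can be routed with at most $2R$ paths on each grid edge (Baumslag & Annexstein 1991). To see this, consider the lines parallel to the last axis. Use König's theorem to color the requests with $R$ colors, so that requests sharing a source line or a destination line get different colors. Send a request of color $j$ along its source line to layer $j$, route it within that layer by induction on the dimension, and finish along its destination line.

Each grid edge now lies on at most $b=6R^2$ paths. Let it carry a $b$-bit message, with one bit for each path. A tuple of messages is *allowed* at a grid point if some assignment to the variables placed there makes the bits consistent along paths and satisfies the clauses placed there. The formula is satisfiable exactly when the messages can be chosen so that all tuples are allowed.

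Properly color the grid edges with $0,\dots,2d-1$. Represent message $x$ on an edge of color $j$ by the flow $x2^{bj}$, and enforce this form by a list next to the corresponding facet center. On the outer boundary use the list $\{0\}$. Orient each tree away from its free end or toward it, according to the parity of its grid point. The flow at a free end then encodes the whole tuple, and we give that edge the list of allowed tuples. All other edges get the full list, with $U=2^{2db}$.

If $R=s$, put the $j$th variable or clause at $(j,j,1,\dots,1)$, and route along the first axis and then the second. Now $b=3$ suffices. □

### From flows to the linearized score

**Lemma 5:** *From a flow instance one can compute, in time $(RU)^{O(1)}$, a number $\alpha=\Theta(R^{-2})$, a threshold $\Lambda$, and a training set of $(RU)^{O(1)}$ examples with the following properties. Here $F^*$ is the maximum of $F_\alpha$ over all partitions.*

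*(a) $1/\alpha$ is an integer exceeding any prescribed constant, and every class makes up at least $1/(2q)$ of every value.*

*(b) $F^*\ge\Lambda+1$ if the instance is feasible, and $F^*\le\Lambda-1$ otherwise.*

*(c) Every partition with $F_\alpha\ge F^*-1$ has at least $R^d$ blocks.*

**Proof:** We first use real count vectors, and round them at the end.

*Geometry.* Let $\tau$ be a small constant and $\delta=\tau/R$. Scale $\Gamma_R$ by $\delta$, and place it in the simplex of class distributions around the uniform distribution. Write $\mu_z$ for the position of vertex $z$. In this region,
$$KL(P\|\mu)=(1+O(\tau))\,\tfrac q2\,\|P-\mu\|^2.$$
Choose $\alpha\in[\gamma\delta^2/2,\gamma\delta^2]$ with $1/\alpha$ an integer, where $\gamma$ is another small constant.

On each edge $e$, let $P_e$ be the point with equal divergence $KL(P_e\|\mu_z)$ to both ends. It lies within $O(\tau\delta)$ of the midpoint. By property 3, its divergence to any other vertex is larger by $\Omega(\delta^2)$.

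For edges $e,e'$ at $z$, put $h_z(e,e')=H_{\mu_z}(P_e,P_{e'})$. By (1) and property 2, this has magnitude $\Theta(\delta^2)$. It is positive if $e=e'$ and negative otherwise.

If $e$ meets a vertex $z$ of degree three whose other edges are $e'$ and $e''$, set $\sigma_e=|h_z(e',e'')|/\delta^2$. Otherwise set $\sigma_e=1$. Property 1 makes this unambiguous. At each vertex of degree at least two, the number
$$w_z=-\sigma_e\sigma_{e'}h_z(e,e')=\Theta(\delta^2)$$
is now the same for all pairs of distinct edges there. Put $w_z=0$ at vertices of degree one.

For arbitrary numbers $f_e$, let $a_z=\sum_{e\ni z}\pm\sigma_ef_eP_e$, with the plus sign for incoming edges. Expanding the quadratic form gives
$$\frac12\sum_zH_{\mu_z}(a_z,a_z)=\sum_e\kappa_ef_e^2-\frac12\sum_zw_z(\mathrm{div}_zf)^2,\tag{5}$$
where $\kappa_e=\frac12\sum_{z\in e}\big(\sigma_e^2h_z(e,e)+w_z\big)=\Theta(\delta^2)$.

*The values.* Let $\varepsilon=(RU)^{-c_1}$ for a large constant $c_1$. Below, "poly" means $(RU)^{O(1)}$ with an exponent independent of $c_1$. For an edge $e$ from $z$ to $z'$, let $u_e$ be the multiple of $\mu_{z'}-\mu_z$ that satisfies $u_e\cdot(\nabla\Phi(\mu_{z'})-\nabla\Phi(\mu_z))=1$. Put
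$$x_e(f)=\varepsilon\sigma_efP_e-\varepsilon^2\kappa_ef^2u_e.$$
For each pair of consecutive elements $\ell<\ell'$ of $L_e$, create a value $x_e(\ell')-x_e(\ell)$, called an *item* of $e$. For each vertex $z$, create an *anchor* value
$$\mu_z+\sum_{e\text{ into }z}x_e(\min L_e)-\sum_{e\text{ out of }z}x_e(\max L_e).$$
The items have total mass at most $\varepsilon\cdot\mathrm{poly}$. The distribution of an item of $e$ is within $\varepsilon\cdot\mathrm{poly}$ of $P_e$.

*Anchors stay apart.* Replace each anchor by $\mu_z$ and delete the items. By the Hölder continuity of $t\ln t$, this changes $F_\alpha$ of any partition by at most $\sqrt\varepsilon\cdot\mathrm{poly}$. After this change, merging $j\ge2$ anchors with mean $\bar\mu$ loses
$$\sum_zKL(\mu_z\|\bar\mu)-\alpha j\ln j.$$
The vertices are $\Omega(\delta)$ apart, so at least half of these anchors are at distance $\Omega(\delta j^{1/d})$ from $\bar\mu$. The sum is therefore $\Omega(\delta^2j^{1+2/d})$, and for small $\gamma$ the loss is $\Omega(\delta^2)$. Hence any partition of the original values that joins two anchors falls short of the maximum by $\Omega(\delta^2)$.

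*Items join an end of their edge.* Apply Lemma 1 to an item with distribution $P$ in a maximizing partition. Up to a common term, the score $P\cdot\nabla\Phi(v)$ of a block $v$ is $-KL(P\|\bar v)+\alpha\ln|v|$. The blocks at the two ends of the item's edge score at least $-O(\delta^2)$. Every other block with an anchor scores $\Omega(\delta^2)$ less than they do. A block without an anchor scores at most $\alpha\ln(\varepsilon\cdot\mathrm{poly})$, which is also less when $c_1$ is large.

*The remaining partitions.* Consider any partition that separates the anchors and sends each item to an end of its edge. Let $E_e$ be the union of $[0,\min L_e]$ and the intervals $[\ell,\ell']$ of the items sent to the head of $e$. Let $f_e$ be the length of $E_e$, and let $g_e=\int_{E_e}2t\,dt$. Both are integers, and $g_e\ge f_e^2$. Equality holds exactly when $E_e=[0,f_e]$. In that case $f_e\in L_e$, and every element of $L_e$ can be obtained in this way.

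The block of $z$ has vector
$$\mu_z+\sum_{e\ni z}\pm\big(\varepsilon\sigma_ef_eP_e-\varepsilon^2\kappa_eg_eu_e\big).$$
Expand $\Phi$ about each $\mu_z$. By the choice of $P_e$ and $u_e$, the linear terms sum to $-\varepsilon^2\sum_e\kappa_eg_e$. The quadratic terms are given by (5). Up to an error of $\varepsilon^3\cdot\mathrm{poly}$, we obtain
$$F_\alpha=F_0-\varepsilon^2\Big(\sum_e\kappa_e(g_e-f_e^2)+\frac12\sum_zw_z(\mathrm{div}_zf)^2\Big),$$
where $F_0=\sum_z\Phi(\mu_z)-\Phi(\sum_z\mu_z)$. The bracket can be made zero if the instance is feasible. Otherwise it is always $\Omega(\delta^2)$.

*Rounding.* Multiply all vectors by $Q=(RU)^{c_2}$, which multiplies $F_\alpha$ by $Q$. Then replace each coordinate by an integer within distance one of it. This changes $F_\alpha$ of any partition by at most $\mathrm{poly}\cdot\ln Q$. For large $c_2$ the change is negligible beside the gap $\Omega(Q\varepsilon^2\delta^2)$, and we take $\Lambda$ in the middle of that gap. Only $O(\log(RU))$ bits of precision are needed throughout. □

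### From the linearized score to the gain-ratio

We now add two very frequent values, called *guards*. They hold the optimal ratio near $\alpha$, and each lacks a class, which keeps all other values out of its outcome.

**Lemma 6:** *Take a training set of $m_0$ examples and a number $\alpha$ satisfying Lemma 5(a). Let $G$ be a multiple of $(q-2)/\alpha$ with $G\ge m_0^{c_3}\alpha^{-c_3/\alpha}$, where $c_3$ is a large constant. For $i=1,2$, add a value with $\alpha G$ examples of class $i$ and $(1-\alpha)G$ examples divided equally among classes $3,\dots,q$.*

*In every optimal test on the enlarged set, each guard is an outcome by itself, and the partition of the original values has $F_\alpha\ge F^*-\frac12$. Moreover, $F^*$ can be computed to within $\frac12$ from an estimate of $GR^*$ with error at most $m^{-2}$, where $m=2G+m_0$.*

**Proof:** On their own, the two separated guards have $I=2\alpha G\ln2$ and $J=2G\ln2$. Adding one example changes $I$ and $J$ by $O(\ln m)$. Every test that separates the guards therefore has
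$$GR=\alpha+O(m_0\ln m/G),\tag{6}$$
which lies in $(\alpha/2,2\alpha)$.

Suppose instead that the guards share an outcome, leaving $j$ examples outside it, where $1\le j\le m_0$. Every class has frequency at least $\alpha/3$. So the other outcomes contribute at most $j\ln(3/\alpha)$ to $I$. The outcome of the guards contributes at most $(m-j)\ln\frac m{m-j}\le j$. Also $J\ge j\ln(m/m_0)$. Thus
$$GR\le\frac{\ln(3e/\alpha)}{\ln(m/m_0)}<\frac\alpha2.\tag{7}$$
Hence optimal tests separate the guards.

Next suppose the first guard shares its outcome with original values of total vector $u\ne0$. Class 2 makes up at most $m_0/G$ of this outcome, but at least $1/(2q)$ of $u$. Splitting off $u$ raises $I$ by at least
$$|u|\Big(\frac{\ln(G/m_0)}{2q}-\ln q\Big)$$
and raises $J$ by at most $|u|\ln(em)$. The ratio of these increases exceeds $1/(4q)>2\alpha$, so the split improves the test. The same argument applies to the second guard.

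It remains to consider tests in which both guards stand alone. Let $A$ and $B$ be $I$ and $J$ for the test that keeps all original values together in a third outcome. By the chain rule, any test under consideration has $GR=(A+I_0)/(B+J_0)$, where $I_0$ and $J_0$ belong to its partition of the original training set. Hence
$$B\cdot GR-A=(I_0-\alpha J_0)-(GR-\alpha)J_0.$$
The first term is $F_\alpha$ of that partition. By (6), the second has absolute value $O(m_0^2\ln^2m/G)\le\frac14$. Since $B=O(m)$, both claims follow. □

**Theorem 4:** *Fix $q\ge3$.*

*(a) For all large $m$ there is a training set of at most $m$ examples on which every optimal test has $\Omega((\log m/\log\log m)^{(q-1)/2})$ outcomes.*

*(b) Under ETH, no algorithm computes $GR^*$ to within $m^{-2}$ in time $\exp\big(o((\log m/\log\log m)^{q/2})\big)$.*

**Proof:** Apply Lemmas 5 and 6 to a flow instance with $U=2^{O(R^2)}$, taking the least admissible $G$. Then $\log m=O(R^2\log R)$, so $\log m/\log\log m=O(R^2)$. By Lemma 5(c), every optimal test has at least $R^{q-1}$ outcomes. Taking $R$ as large as the number of examples permits proves (a).

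For (b), start from Lemma 4 with $R=\lceil s^{1/q}\rceil$. The construction takes time $2^{O(R^2\log R)}$, which is $2^{o(s)}$ because $q\ge3$. By Lemmas 5(b) and 6, the supposed algorithm would then decide satisfiability in time $\exp(o(R^q))=2^{o(s)}$. □

The guards had to be exponentially large only because of (7). This observation yields two hardness results. Let $Ent$ be the entropy of $\pi$. The distance of López de Mántaras is a decreasing function of $I/(J+m\,Ent)$, and the symmetric uncertainty is twice this score.

**Corollary:** *For each fixed $q\ge3$, it is NP-hard to compute either of the following to within $m^{-2}$:*

*(a) $GR^*$, when the counts are written in binary;*

*(b) the maximum of $I/(J+m\,Ent)$ over all tests, even when the examples are listed one by one.*

**Proof:** Use Lemma 4 with $R=s$, so that $m_0$ and $1/\alpha$ are polynomial in $s$. Then $G$ has polynomially many bits, which proves (a).

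For (b), take $G=(m_0/\alpha)^{c_3}$. In the definition of the guards, replace $\alpha$ by a number $\beta=\Theta(\alpha)$ that gives the guards alone the new score $\alpha$, and round their counts. Such a $\beta$ exists by continuity.

Since $m\,Ent=\Omega(\alpha G)$, a test that joins the guards scores $O(m_0\ln m/(\alpha G))<\alpha/2$. This replaces (7). The rest of the proof of Lemma 6 is unchanged, with $m\,Ent$ added to $B$. □

## Conclusion and Extensions

For two classes, the best grouping test is binary. Sorting the leaves of a hierarchy therefore gives a gain-ratio at least as high as that of any cut. For each fixed $q\ge3$, the best grouping test can be found in time $\exp((\log m)^{q/2+o(1)})$, and under ETH the exponent is optimal. The gain-ratio does limit the number of outcomes, as Quinlan intended: when the optimum is positive, the worst case is $(\log m)^{(q-1)/2+o(1)}$.

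Our upper and lower bounds differ by powers of $\log\log m$, both in the number of outcomes and in the logarithm of the running time. The algorithm for $q\ge3$ is not practical as it stands. Our hard instances use very frequent values that lack a class, so faster algorithms may exist when every value has a substantial share of every class. Finally, we have maximized the gain-ratio without the side conditions that C4.5 places on gain and outcome size. The effect of those conditions on the complexity remains open.
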